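# $O(\sqrt T)$ Static Regret and Shape-Optimal Constraint Violation for Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained online convex optimization (COCO), a convex cost and a convex constraint are revealed after each action, and both the static regret and the cumulative constraint violation (CCV) should be small. Vaze and Sinha showed that certain shapes of constraint sets permit a small CCV. This paper determines the dependence on shape up to logarithmic factors. A dimension-free *flatness* $\Phi_T(K)$ is defined from the caps of a convex set $K$. One algorithm, told nothing in advance about the shapes, has regret $O(\sqrt T)$ and CCV $\tilde O(1+\max_t\Phi_T(K_t))$ on constraint sets $K_1,\dots,K_T$. Conversely, for every convex body $K$ of at least inverse-polynomial inradius, congruent copies of $K$ force a CCV of $\tilde\Omega(\Phi_T(K))-O(1)$, even without costs. In particular, the CCV is polylogarithmic in $T$ in every fixed dimension, and in arbitrary dimension for strongly convex sets and for polytopes with few vertices. The constraint classes that permit a CCV of $O(1)$ are characterized exactly. The general algorithm is not computationally efficient. For strongly convex constraints, a first-order algorithm attains a CCV of $O(\log T)$.

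## 1 Introduction

In round $t$ of COCO, a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$. It then receives a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. Put $\mathcal G_t=\{x\in\mathcal X:g_t(x)\le0\}$, $S_0=\mathcal X$ and $S_t=S_{t-1}\cap\mathcal G_t$. Performance is measured by
$$\mathrm{Regret}_{[1:T]}=\max_{x^\star\in S_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_{[1:T]}=\sum_{t=1}^Tg_t(x_t)^+ .$$
The case $f_t\equiv0$ is called online constraint satisfaction (OCS).

### 1.1 Prior Work

**(A) Universal bounds.** Sinha and Vaze [17] obtained regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$. They later obtained regret $\tilde O(\sqrt{dT}+T^\beta)$ with CCV $\tilde O(dT^{1-\beta})$ [18]. Sarkar and Sinha [16] bounded both quantities by $O_d(\sqrt T)$, and Sarkar and Chakrabartty [15] bounded both by $O(\sqrt{dT\log d})$.

**(B) Geometric bounds.** Vaze and Sinha [20] analyzed online gradient descent with projection onto $S_t$ (OGD+Projection). Its CCV is independent of $T$ when the sets $S_t$ are balls or axis-parallel boxes. In general they bound it by $O(\sqrt d\,(1/c^\star)^d)$, where $c^\star$ depends on cone angles along the algorithm's trajectory. Balasundaram, Mahendran and Vaze showed that this algorithm has CCV $O(T^{1/3})$ for $d=2$ [2], and worst-case CCV $\Omega(T^{(d-1)/(2d)})$ [3].

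### 1.2 Related Problems and Techniques

Mean width is the standard potential in nested convex body chasing [6] and is also used in [20]. It reappears here as one upper bound on flatness.

Playing a posterior mean comes from Bayesian analyses of minimax regret [1, 5]. Regularizers and potentials defined by suprema over martingales appear in [19, 9]. The device of bounding a penalty on the CCV through the trivial lower bound on regret is from [17].

Our rank is the sequential fat-shattering dimension [13], which extends Littlestone's dimension [11]. The weighted families of subsets in Section 12 are related to methods for proper realizable online learning [10, 8]; see also [7]. An adversary that waits for the learner to approach a target is used for movement lower bounds in [15].

### 1.3 Limitations of Prior Work

The parameter $c^\star$ describes the run of one algorithm and can decay with $T$. No matching lower bound accompanies it, so it does not identify which constraint sets are hard. Also, none of the bounds in Section 1.1 gives CCV $o(\sqrt T)$ at regret $O(\sqrt T)$ for general constraints when $d\ge3$.

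### 1.4 Main Open Question

Vaze and Sinha [20] asked whether regret $O(\sqrt T)$ is compatible with CCV $o(\sqrt T)$ or $O(1)$, and argued that the answer lies in the geometry of the constraint sets. We study the general form of their question.

*Given the shapes of the constraint sets, what is the smallest CCV compatible with $O(\sqrt T)$ regret, and can one algorithm attain it for all shapes?*

### 1.5 Our Contributions

- **Upper bound.** One algorithm has regret $O(\sqrt T)$ and CCV $O((1+\max_t\Phi_T(\mathcal G_t))\log^3T)$, with constants independent of $d$ (Theorem 11).
- **A lower bound for each shape.** This is optimal up to logarithmic factors for every individual convex body that is not extremely thin (Theorem 12). The lower bound holds for OCS, and when the learner knows the shape.
- **Arbitrary classes.** For any class of constraint sequences, the minimax CCV lies between two values of one martingale quantity that does not involve the costs (Theorem 14).
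- **Bounded CCV.** A class permits CCV $O(1)$ if and only if its total depth is finite (Theorem 15). For translates of a convex body, this holds exactly for polytopes.
- **Curved constraints.** A first-order algorithm has CCV $O(\log T)$ in any dimension, which is tight for balls (Theorem 18).

| Reference | Constraint sets | Regret | CCV |
|---|---|---|---|
| [17] | arbitrary | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| [15] | arbitrary | $O(\sqrt{dT\log d})$ | $O(\sqrt{dT\log d})$ |
| [2] | $d=2$ | $O(\sqrt T)$ | $O(T^{1/3})$ |
| **This paper** | **flatness at most $\Phi$** | $O(\sqrt T)$ | $O((1+\Phi)\log^3T)$ |
| | arbitrary | $O(\sqrt T)$ | $O(\sqrt d\log^3T)$ |
| | polytopes with $N$ vertices | $O(\sqrt T)$ | $O(\sqrt{\log N}\log^3T)$ |
| | curved | $O(\sqrt T)$ | $O(\log T)$ |

*Table 1. Results for adversarial constraints. The diameter, Lipschitz constant and curvature are suppressed.*

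## 2 COCO Problem

The horizon $T\ge3$ is known, and norms are Euclidean. After round $t$ the learner sees $g_t$ and a subgradient $\nabla_t$ of $f_t$ at $x_t$.

**Assumption 1 (Convexity and Lipschitzness).** $\mathcal X$ is compact and convex, with diameter at most $D$. All $f_t$ and $g_t$ are convex and $G$-Lipschitz, and $\|\nabla_t\|\le G$.

**Assumption 2 (Feasibility).** $S_T\neq\varnothing$.

In particular, $g_t(x)^+\le GD$ on $\mathcal X$. Lower bounds are proved for deterministic algorithms, which may see all of $f_t$. They extend to expected guarantees of randomized algorithms, since replacing each action by its mean can only help.

**Definition 3.** A *shape* of a constraint $g$ is a compact convex set $K\subset\mathbb R^d$ of diameter at most $D$ such that $K\supseteq\{x\in\mathcal X:g(x)\le0\}$ and $g\le G\,\mathrm{dist}(\cdot,K)$ on $\mathcal X$.

The set $\mathcal G_t$ is always a shape of $g_t$. The constraint $g\equiv0$ is called *null*.

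**Definition 4.** A *class* $\mathcal C$ is a nonempty set of finite feasible sequences of constraints that is closed under deleting terms and inserting null constraints. We write $\mathrm{CCV}^*_T(\mathcal C,R)$ for the infimum of all $V$ such that some algorithm has regret at most $R$ and CCV at most $V$ whenever $(g_1,\dots,g_T)\in\mathcal C$.

## 3 Flatness of a Convex Set

Let $h_K(u)=\max_{x\in K}\langle u,x\rangle$. For a unit vector $u$, the *cap* of depth $\varepsilon$ is
$$K(u,\varepsilon)=\{x\in K:\langle u,x\rangle\ge h_K(u)-\varepsilon\}.$$

**Definition 5.** A *$\gamma$-tree* of depth $m$ in a set $A$ assigns a point of $A$ to each leaf of the complete binary tree of depth $m$. At each internal node, the convex hulls of the points below its two children must be at distance at least $\gamma$. The *rank* $\mathrm{rk}_\gamma(A)$ is the largest depth of a $\gamma$-tree in $A$.

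For example, the vertices of an $m$-dimensional cube of side $\gamma$ form a $\gamma$-tree of depth $m$.

**Definition 6.** The *flatness* of $K$ at horizon $T$ is
$$\Phi_T(K)=\sup_{\|u\|=1,\ 0<\gamma\le\varepsilon}\ \min\Big\{\gamma T,\ \frac{\gamma^2}{\varepsilon}\,\mathrm{rk}_\gamma\big(K(u,\varepsilon)\big)\Big\}.$$

Flatness is invariant under isometries. It is large when some shallow cap can be split many times with a margin.

**Lemma 7.** Let $K$ be compact and convex, with diameter at most $D$.

1. $\Phi_T(K)\le2D\sqrt T$.
2. If $K$ is $r$-strongly convex, meaning that each supporting hyperplane is tangent to a ball of radius $r$ containing $K$, then $\Phi_T(K)\le32r$.
3. If $p\ge2$ and all caps of depth $\varepsilon$ have diameter $O(D(\varepsilon/D)^{1/p})$, then $\Phi_T(K)=O(DT^{(p-2)/(2p-2)})$.
4. $\Phi_T(K)\le\sqrt{2\pi}\,\mathbb E\,h_K(\xi)$ for a standard Gaussian vector $\xi$. Hence $\Phi_T(K)=O(D\sqrt d)$ always, and $\Phi_T(K)=O(D\sqrt{\log N})$ for a polytope with $N$ vertices.
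5. A cube of diameter $D$ in dimension $d\le T$ has $\Phi_T\ge D\sqrt d$.

## 4 New Algorithm for COCO

Suppose the constraints and the benchmark were drawn from a known joint distribution. A natural action would be the conditional mean of the benchmark. The next definition records the violation of that rule.

**Definition 8.** A *nested martingale* is defined on a finite probability space with a filtration $(\mathcal F_i)_{i=0}^N$, where $\mathcal F_0$ is trivial and $N\ge0$ is arbitrary. It consists of an $\mathcal X$-valued martingale $M_0,\dots,M_N$ and adapted constraints $g_1,\dots,g_N$ such that $g_j(M_i)\le0$ whenever $j\le i$. Its *violation* is
$$Q=\sum_{i=1}^Ng_i(M_{i-1})^+.$$
It has *size* at most $n$ if every outcome has at most $n$ non-null constraints. It is a *$\mathcal C$-martingale* if $(g_1,\dots,g_N)\in\mathcal C$ on every outcome. Define
$$\mathcal V_n(\mathcal C,p)=\min\{v\ge0:\ \Pr(Q>v)\le p\text{ for all $\mathcal C$-martingales of size at most }n\}.$$

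Our algorithm attains these quantiles on every individual sequence. Its input is a finite or countable list of classes $\mathcal C_k$ and numbers $p_k>0$ with $\sum_kp_k\le1/T$. For a constraint sequence $\mathbf g$ and $q\ge0$, let
$$v(\mathbf g)=\inf_{k:\,\mathbf g\in\mathcal C_k}\mathcal V_T(\mathcal C_k,p_k),\qquad \Psi(\mathbf g,q)=4T\min\{GD,\,(q-v(\mathbf g))^+\},$$
with $\inf\varnothing=\infty$. If $\mathbf g$ has length $t\le T$ and feasible set $S$, define the *barrier* at $x\in S$ by
$$B(\mathbf g,q,x)=\sup\ \mathbb E\,\Psi\big((\mathbf g,g'_1,\dots,g'_N),\,q+Q\big).\tag{1}$$
The supremum is over $S$-valued nested martingales $(M_i,g_i')$ with $M_0=x$ and size at most $T-t$. The barrier does not depend on the costs.

**Algorithm 1.** Fix $o\in\mathcal X$ and $\eta=D/(G\sqrt T)$. Write $\mathbf g_t=(g_1,\dots,g_t)$ and $q_t=\mathrm{CCV}_{[1:t]}$, and set
$$L_t(x)=\sum_{s\le t}\langle\nabla_s,x\rangle+\frac{\|x-o\|^2}{2\eta},\qquad A_t(x)=L_t(x)-B(\mathbf g_t,q_t,x).$$
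For $t=1,\dots,T$:

1. Play a limit point $x_t$ of a minimizing sequence of $A_{t-1}$ on $S_{t-1}$.
2. Observe $\nabla_t$ and $g_t$.

This is follow-the-regularized-leader on the current feasible set, with one additional regularizer. Note that $x_t\in S_{t-1}$.

**Theorem 9.** On every instance, Algorithm 1 has $\mathrm{Regret}_{[1:T]}\le GD(\sqrt T+4)$. For every $k$ with $(g_1,\dots,g_T)\in\mathcal C_k$, it also has
$$\mathrm{CCV}_{[1:T]}\le\mathcal V_T(\mathcal C_k,p_k)+GD.$$

The algorithm Switch of [20] takes the better of two guarantees. Theorem 9 takes the best of countably many.

## 5 Bounding the Violation of a Nested Martingale

The main geometric step is the following lemma. It allows different constraints to have unrelated shapes.

**Lemma 10.** Let $F\ge D$. Suppose that in a nested martingale of size at most $T$, every non-null constraint has a shape $K$ with $\Phi_T(K)\le F$. Then $\mathbb EQ\le34\,GF\ln^2T$.

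The idea is that once the martingale comes within distance $O(\gamma)$ of a supporting hyperplane of one constraint set, most of the conditional law of its endpoint lies in shallow caps of that set. The ranks of those caps then bound all later violations at scale $\gamma$.

For $k\ge1$, let $\mathcal C_k$ consist of the feasible sequences in which all but at most $4^k$ non-null constraints have a shape with $\Phi_T\le2^kD$. Put $p_k=1/(2k^2T)$. This list gives the **main result**.

**Theorem 11.** With this list, Algorithm 1 has regret at most $GD(\sqrt T+4)$. On every instance, and for every choice of shapes $K_t$ of the constraints $g_t$,
$$\mathrm{CCV}_{[1:T]}\le C\,G\ln^3T\cdot\min_{E\subseteq[T]}\Big\{D\sqrt{1+|E|}+\max_{t\notin E}\Phi_T(K_t)\Big\}.$$
Here $C$ is an absolute constant, and an empty maximum is zero.

Taking $E=\varnothing$ and $K_t=\mathcal G_t$ gives the bound in the abstract. The set $E$ allows some constraints of arbitrary shape. To obtain the bound with $K_t=S_t$, run the algorithm on the constraints $G\,\mathrm{dist}(\cdot,S_t)\ge g_t$.

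## 6 OCS Problem and a Matching Lower Bound

**Theorem 12.** Let $K\subseteq\mathcal X$ be compact and convex, and suppose it contains a ball of radius $\rho>0$. For every algorithm there is a feasible sequence $g_t=G\,\mathrm{dist}(\cdot,K_t)$, with each $K_t$ congruent to $K$ and all costs zero, on which
$$\mathrm{CCV}_{[1:T]}\ge\frac{c\,G\,\Phi_T(K)}{\ln(TD/\rho)}-2GD.$$
Here $c>0$ is an absolute constant.

Theorems 11 and 12 immediately give the following.

**Corollary 13.** Let $\mathcal K$ be any family of convex bodies in $\mathcal X$ with inradius at least $D/T^{O(1)}$. Suppose each constraint is $G$ times the distance to a congruent copy of a member of $\mathcal K$. Up to factors polylogarithmic in $T$, the minimax CCV plus $GD$ equals
$$G\Big(D+\sup_{K\in\mathcal K}\Phi_T(K)\Big).$$
This holds both for OCS and for COCO with regret $GD(\sqrt T+4)$.

Thus adding costs, mixing shapes, and hiding the shapes from the learner together lose only logarithmic factors. The shape itself matters much more. For $d=T$, rotated cubes force a CCV of $\tilde\Omega(\sqrt T)$, while balls, simplices and cross-polytopes permit a polylogarithmic CCV.

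## 7 Arbitrary Constraint Classes

For classes that are not closed under congruence, flatness may overestimate the CCV. Nested martingales still give bounds in both directions.

**Theorem 14.** Let $\mathcal C$ be any class, let $R\ge GD(\sqrt T+4)$, and suppose $n=\lfloor\sqrt{GDT/(8R)}\rfloor\ge1$. Then
$$\mathcal V_n(\mathcal C,1/n)-GD\ \le\ \mathrm{CCV}^*_T(\mathcal C,R)\ \le\ \mathcal V_T(\mathcal C,1/T)+GD.$$

For $R=O(T^{1-\beta})$ with $\beta>0$, the two sides differ by a polynomial change of horizon. Since $\mathcal V_n(\mathcal C,1/n)$ is nondecreasing in $n$, a class that permits CCV $O(\log^aT)$ at any such regret also permits CCV $O(\log^aT)$ at regret $O(\sqrt T)$.

For bounded CCV the answer is exact. Define the *total depth*
$$\Lambda(\mathcal C)=\sup_{(g_1,\dots,g_n)\in\mathcal C}\ \sum_{t=1}^n\max_{x\in S_{t-1}}g_t(x)^+\ \in[0,\infty].$$

**Theorem 15.** If $R_T=o(T)$ and $R_T\ge GD(\sqrt T+4)$, then $\lim_{T\to\infty}\mathrm{CCV}^*_T(\mathcal C,R_T)=\Lambda(\mathcal C)$.

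Every algorithm with $x_t\in S_{t-1}$ has CCV at most $\Lambda(\mathcal C)$. Hence, if any algorithm with sublinear regret has bounded CCV on a class, then so does OGD+Projection.

**Corollary 16.** Let $K\subseteq\mathcal X$ be a convex body with nonempty interior. Let $\mathcal C$ contain all feasible sequences of null constraints and constraints $G\,\mathrm{dist}(\cdot,K+a)$, $a\in\mathbb R^d$. Sublinear regret with CCV $O(1)$ is achievable on $\mathcal C$ if and only if $K$ is a polytope.

The constant bound for balls in [20] therefore depends on the intersections $S_t$ themselves being balls.

## 8 Special Case of Curved Constraints

**Definition 17.** A constraint $g$ is *$r$-curved* if for every $x\in\mathcal X$ with $g(x)>0$ there is a vector $u$ with $\|u\|\le1$ and
$$\langle u,x-y\rangle\ge\frac{g(x)}{2G}+\frac{\|x-y\|^2}{2r}\qquad\text{for all $y\in\mathcal X$ with }g(y)\le0.\tag{2}$$

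An $\alpha$-strongly convex $g$ with subgradients bounded by $G$ qualifies, with $u=\nabla g(x)/G$ and $r=G/\alpha$.

So does $G\,\mathrm{dist}(\cdot,K)$ for an $r_0$-strongly convex $K$ meeting $\mathcal X$, with $r=r_0+D$ and $u$ the gradient of the distance. Indeed, put $s=\mathrm{dist}(x,K)\le D$. The supporting ball at the projection of $x$ gives $2(r_0+s)\langle u,x-y\rangle\ge\|x-y\|^2+2r_0s+s^2$.

**Algorithm 2.** Choose $x_1\in\mathcal X$ and set $a_0=G\sqrt T/D$. In round $t$, play $x_t$ and take $u_t$ from (2), with $u_t=0$ if $g_t(x_t)\le0$. With $\mathcal P_{\mathcal X}$ the Euclidean projection, update
$$s_t=\frac{g_t(x_t)^+}{2G},\quad\lambda_t=\frac{a_{t-1}s_t}2,\quad a_t=a_{t-1}+\frac{\lambda_t}r,\quad x_{t+1}=\mathcal P_{\mathcal X}\Big(x_t-\frac{\nabla_t+\lambda_tu_t}{a_t}\Big).$$

This combines a Polyak step [12] with step sizes that adapt to accumulated curvature [4].

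**Theorem 18.** For $r$-curved constraints, Algorithm 2 has
$$\mathrm{Regret}_{[1:T]}\le\tfrac32GD\sqrt T,\qquad\mathrm{CCV}_{[1:T]}\le8G(r\ln T+D).$$
If $\mathcal X$ is the unit ball and $d\ge T$, constraints equal to $G$ times the distance to a unit ball force a CCV of at least $\frac G4\ln T$ on every algorithm.

Unit balls have bounded flatness, so at least one logarithm in Theorem 11 is necessary.

## 9 Conclusions

The flatness of the constraint sets determines, up to logarithmic factors, the best CCV that can be guaranteed from their shapes. For the question of [20], a CCV of $o(\sqrt T)$ is achievable in every fixed dimension, and a CCV of $O(1)$ is achievable exactly for classes of finite total depth.

Two limitations remain. Theorems 11 and 12 differ by a factor of order $\log^4T$. Also, we do not know how to evaluate the barrier (1) efficiently.

## 10 Proof of Lemma 7

Let $P$ be finite, and let $P_1,P_2\subseteq P$ have convex hulls at distance at least $\gamma$. For every $x$, some $j\in\{1,2\}$ satisfies
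$$\mathrm{dist}(x,\mathrm{conv}P_j)^2\ge\mathrm{dist}(x,\mathrm{conv}P)^2+\gamma^2/4.\tag{3}$$
Indeed, let $z$ be the projection of $x$ onto $\mathrm{conv}P$. One of the two hulls is at distance at least $\gamma/2$ from $z$, and $\|x-y\|^2\ge\|x-z\|^2+\|z-y\|^2$ for all $y\in\mathrm{conv}P$.

Take $x$ to be a leaf of a $\gamma$-tree in $A$, and descend the tree using (3). This gives $\mathrm{rk}_\gamma(A)\le4\,\mathrm{diam}(A)^2/\gamma^2$, so
$$\Phi_T(K)\le\sup_{u,\varepsilon}\min\{\varepsilon T,\ 4\,\mathrm{diam}(K(u,\varepsilon))^2/\varepsilon\}.$$
Parts 1 and 3 follow by balancing the two terms. Part 2 follows because a cap of depth $\varepsilon$ in a ball of radius $r$ has squared diameter at most $8r\varepsilon$.

For part 4, choose a unit vector $u$ with $\langle u,y_1-y_2\rangle\ge\gamma$ for all $y_j\in P_j$. The function $h_{P_1}-h_{P_2}$ increases at rate at least $\gamma$ along $u$. Conditioning on the component of $\xi$ orthogonal to $u$ gives $\mathbb E|h_{P_1}(\xi)-h_{P_2}(\xi)|\ge\gamma\sqrt{2/\pi}$. Therefore
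$$\mathbb Eh_{P_1\cup P_2}(\xi)\ge\tfrac12\mathbb Eh_{P_1}(\xi)+\tfrac12\mathbb Eh_{P_2}(\xi)+\gamma/\sqrt{2\pi}.$$
Induction gives $\gamma\,\mathrm{rk}_\gamma(K)\le\sqrt{2\pi}\,\mathbb Eh_K(\xi)$, and $\gamma^2/\varepsilon\le\gamma$. The standard bounds $D\sqrt d$ and $D\sqrt{2\ln N}$ on the Gaussian width finish part 4.

For part 5, take $u$ normal to a facet and $\gamma=\varepsilon=D/\sqrt d$. The cap is the whole cube, whose rank is at least $d$. ∎

## 11 Proof of Theorem 9

The barrier is bounded and $4T$-Lipschitz in $q$. Taking $N=0$ shows that $B(\mathbf g,q,x)\ge\Psi(\mathbf g,q)$. We need two further properties.

**Initial value.** Take any nested martingale of size at most $T$. Replace its constraints by null ones from the first step at which the sequence leaves $\mathcal C_k$. The result is a $\mathcal C_k$-martingale, and it agrees with the original on the event $(g_1,\dots,g_N)\in\mathcal C_k$. A union bound gives $\Pr(Q>v(g_1,\dots,g_N))\le\sum_kp_k\le1/T$. Hence
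$$B(\varnothing,0,x)\le4GD.\tag{4}$$

**One step.** Let $z\in S_{t-1}$, $y\in S_t$, $\alpha\in(0,1)$ and $z_\alpha=(1-\alpha)z+\alpha y$. Then
$$B(\mathbf g_{t-1},q,z_\alpha)\ge(1-\alpha)B(\mathbf g_{t-1},q,z)+\alpha B\big(\mathbf g_t,\,q+g_t(z_\alpha)^+,\,y\big).\tag{5}$$
To see this, start a martingale at $z_\alpha$. With probability $1-\alpha$, move to $z$ and reveal a null constraint. Otherwise move to $y$ and reveal $g_t$. Continue each branch with a nearly optimal martingale from (1), padded with null steps to a common length. Both branches have size at most $T-t+1$, and null constraints do not affect $\Psi$.

**The potential.** Put $a_t=\inf_{S_t}A_t$. Let $z^j\to x_t$ be a minimizing sequence for $A_{t-1}$, and fix $y\in S_t$. By (5) and the quadratic form of $L_{t-1}$,
$$\begin{aligned}a_{t-1}\le A_{t-1}(z^j_\alpha)\le{}&(1-\alpha)A_{t-1}(z^j)-\alpha(1-\alpha)\frac{\|y-z^j\|^2}{2\eta}\\&+\alpha\Big[L_{t-1}(y)-B\big(\mathbf g_t,q_{t-1}+g_t(z^j_\alpha)^+,y\big)\Big].\end{aligned}$$
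Let $j\to\infty$, subtract $(1-\alpha)a_{t-1}$, divide by $\alpha$, and let $\alpha\to0$. This gives
$$a_{t-1}\le L_{t-1}(y)-B(\mathbf g_t,q_t,y)-\frac{\|y-x_t\|^2}{2\eta}.$$
Add the inequality $\langle\nabla_t,x_t\rangle\le\langle\nabla_t,y\rangle+\|y-x_t\|^2/(2\eta)+\eta G^2/2$ and take the infimum over $y$:
$$a_{t-1}+\langle\nabla_t,x_t\rangle\le a_t+\eta G^2/2.$$
Now sum over $t$. Using $a_0\ge-4GD$ from (4), and $a_T\le L_T(x^\star)-\Psi(\mathbf g_T,q_T)$, we obtain
$$\sum_t\langle\nabla_t,x_t-x^\star\rangle+\Psi(\mathbf g_T,q_T)\le GD(\sqrt T+4)\qquad\text{for all }x^\star\in S_T.$$
The regret bound follows from convexity and $\Psi\ge0$. The sum is at least $-GDT$, so $\Psi(\mathbf g_T,q_T)\le GD(T+\sqrt T+4)<4GDT$. By the definition of $\Psi$, this implies $q_T\le v(\mathbf g_T)+GD$. ∎

## 12 Proof of Lemma 10

Let $\Omega\subset\mathcal X$ be the finite range of $M_N$, and let $\mu_i$ be the law of $M_N$ given $\mathcal F_i$. Its mean is $M_i$. We write $\mu[\phi]$ for the integral of $\phi$ against $\mu$.

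For each non-null $g_i$, fix a shape $K_i$ with $\Phi_T(K_i)\le F$, depending only on $g_i$. Call step $i$ *active* if $g_i$ is non-null and $v_i=\mathrm{dist}(M_{i-1},K_i)>0$. Then $Q\le G\sum_{i\text{ active}}v_i$.

For an active step, let $b_i$ be the projection of $M_{i-1}$ onto $K_i$, and put
$$u_i=(M_{i-1}-b_i)/v_i,\qquad Y_i(z)=\langle u_i,b_i-z\rangle,\qquad s_i=\mu_i[Y_i].$$
Thus $K_i(u_i,\varepsilon)=K_i\cap\{Y_i\le\varepsilon\}$ and $\mu_{i-1}[Y_i]=-v_i$. The support of $\mu_i$ lies in $K_i$, so $0\le Y_i\le D$ there. Consequently $Y_i\ge-D$ on $\Omega$.

**Step 1: a potential at scale $\gamma$.** For $P\subseteq\Omega$, put $\omega(P)=T^{\mathrm{rk}_\gamma(P)}$, with $\omega(\varnothing)=0$. A *cover* $c$ assigns nonnegative weights to the nonempty subsets of $\Omega$. Define
$$w_c(z)=\sum_{P\ni z}c(P),\qquad|c|=\sum_Pc(P)\omega(P),$$
$$J(c,\mu)=\mu[-\ln w_c]+|c|-1,\qquad H(\mu)=\min_cJ(c,\mu).$$
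Since $w_c\le|c|$, we have $J\ge|c|-1-\ln|c|\ge0$, and the minimum is attained.

Let $c$ be a minimizer for $\mu$. Rescaling $c$ shows that $|c|=1$. Increasing a single weight shows that $\mu[\mathbf 1_P/w_c]\le\omega(P)$ for every $P$.

For $E\subseteq\Omega$, obtain $c_E$ from $c$ by moving the weight of each $P$ to $P\cap E$ and discarding empty sets. Then $w_{c_E}=w_c\mathbf 1_E$, and
$$\mu(E)=\sum_Pc(P)\,\mu[\mathbf 1_{P\cap E}/w_c]\le|c_E|.$$
Suppose that $E$ and $E'$ lie on opposite sides of a slab of width $\gamma$. Then one of $P\cap E$ and $P\cap E'$ is empty or has smaller rank than $P$. Otherwise their trees would join into a deeper tree in $P$. Hence $\omega(P\cap E)+\omega(P\cap E')\le(1+1/T)\omega(P)$. Summing with the weights $c(P)$ gives
$$|c_E|\le1+1/T-|c_{E'}|\le1-\mu(E')+1/T.\tag{6}$$

**Step 2: the drop in potential.** At step $i$, let $c$ be an $\mathcal F_{i-1}$-measurable minimizer for $\mu_{i-1}$. Put
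$$\delta_i=J(c,\mu_i)-H(\mu_i)\ge0,\qquad e_i(\gamma)=\min\{1,\delta_i+1/T\}.$$
Since $J$ is affine in $\mu$, we have $\mathbb E[\delta_i\mid\mathcal F_{i-1}]=H(\mu_{i-1})-\mathbb E[H(\mu_i)\mid\mathcal F_{i-1}]$. Therefore every stopping time $\sigma$ satisfies
$$\mathbb E\Big[\sum_{i>\sigma}\delta_i\ \Big|\ \mathcal F_\sigma\Big]\le H(\mu_\sigma).\tag{7}$$

Let $i$ be active. First take $E=\{Y_i\ge0\}$ and $E'=\{Y_i\le-\gamma\}$. As $\mu_i(E)=1$, we have $H(\mu_i)\le J(c_E,\mu_i)=J(c,\mu_i)+|c_E|-1$. By (6),
$$\mu_{i-1}(Y_i\le-\gamma)\le e_i(\gamma).\tag{8}$$
Next take $E=\{Y_i\ge2\gamma\}$ and $E'=\{Y_i\le\gamma\}$. Now $H(\mu_i)\le J(c+c_E,\mu_i)=J(c,\mu_i)-\mu_i(E)\ln2+|c_E|$. By (6),
$$\tfrac12\mu_i(Y_i\ge2\gamma)\le\mu_{i-1}(Y_i>\gamma)+e_i(\gamma).\tag{9}$$
The truncation at $1$ is harmless in (8) and (9), since their left sides are at most $1$.

**Step 3: integrating over scales.** Only finitely many rank functions occur on $\Omega$, so each $e_i$ can be taken to be a step function of $\gamma$. For $\theta>0$ put $I=\int_\theta^De_i(\gamma)\,d\gamma$, where integrals over empty ranges are zero. Integrating (8) and (9) gives
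$$\mu_{i-1}[Y_i^-]\le\theta+I,\qquad s_i/2\le\theta+2\mu_{i-1}[Y_i^+]+2I.$$
Since $\mu_{i-1}[Y_i^+]=\mu_{i-1}[Y_i^-]-v_i$, we get $2v_i\le3\theta-s_i/2+4I$. Choosing $\theta=\max\{s_i/6,F/T\}$ yields
$$v_i\le\frac{3F}{2T}+2\int_{F/T}^De_i(\gamma)\,\mathbf 1\{s_i\le6\gamma\}\,d\gamma.\tag{10}$$

**Step 4: using flatness.** Fix $\gamma\in(F/T,D]$. Let $\sigma$ be the first active step with $s_\sigma\le6\gamma$. If there is none, this scale contributes nothing to (10). Otherwise, partition the support of $\mu_\sigma$ into the layers
$$P_j=\{(j-1)\gamma\le Y_\sigma<j\gamma\},\qquad j\ge1.$$
We have $P_j\subseteq K_\sigma(u_\sigma,j\gamma)$. Since $\gamma T>F\ge\Phi_T(K_\sigma)$, Definition 6 gives $\mathrm{rk}_\gamma(P_j)\le jF/\gamma$ for nonempty $P_j$.

Give each nonempty $P_j$ the weight $2^{-j}/\omega(P_j)$. This cover has $|c|\le1$, and on $P_j$,
$$-\ln w_c\le j\ln2+j(F/\gamma)\ln T\le2j(F/\gamma)\ln T.$$
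The $\mu_\sigma$-mean of the layer index is at most $1+s_\sigma/\gamma\le7$. Hence $H(\mu_\sigma)\le14(F/\gamma)\ln T$.

Step $\sigma$ contributes at most $1$ to the sum of the $e_i(\gamma)$, and there are at most $T$ active steps. By (7),
$$\mathbb E\sum_{i\text{ active}}e_i(\gamma)\mathbf 1\{s_i\le6\gamma\}\le2+14\frac F\gamma\ln T\le16\frac F\gamma\ln T.$$
Summing (10) and using $DT/F\le T$ gives $\mathbb E\sum_{i\text{ active}}v_i\le\frac32F+32F\ln^2T\le34F\ln^2T$. ∎

## 13 Proof of Theorem 11

Consider a $\mathcal C_k$-martingale of size at most $T$. Call a non-null constraint *exceptional* if it has no shape with $\Phi_T\le2^kD$. Making the exceptional constraints null leaves a nested martingale to which Lemma 10 applies.

Each exceptional constraint contributes at most $G\|M_i-M_{i-1}\|$ to $Q$. By Cauchy–Schwarz, together they contribute at most $2^kG(\sum_i\|M_i-M_{i-1}\|^2)^{1/2}$, which has mean at most $2^kGD$. Thus
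$$\mathbb EQ\le W:=35\cdot2^kGD\ln^2T.$$

The part of the martingale after any stopping time is, conditionally, again a $\mathcal C_k$-martingale of size at most $T$. Put $b=2W+GD$. When the running violation first exceeds $jb$, it is at most $jb+GD$. By Markov's inequality, it then exceeds $(j+1)b$ with conditional probability at most $1/2$. Hence $\Pr(Q>jb)\le2^{-j}$, and
$$\mathcal V_T(\mathcal C_k,p_k)\le(2W+GD)\lceil\log_2(2k^2T)\rceil.$$

Let $\Gamma$ be the minimum in the statement, so that $D\le\Gamma\le D\sqrt{T+1}$. Take the least $k\ge1$ with $2^kD\ge\Gamma$. Then the instance lies in $\mathcal C_k$, and we have $2^kD\le2\Gamma$ and $k\le T$. Theorem 9 completes the proof. ∎

## 14 Proof of Theorem 12

Write $\Phi=\Phi_T(K)$. We may assume $\Phi>2D$. Choose $u,\gamma,\varepsilon$ so that both terms in Definition 6 are at least $\Phi/2$. Then $D/T\le\gamma\le D$. We may also assume $\varepsilon\le D$, because $K(u,D)=K$. The cap contains a $\gamma$-tree of depth
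$$m=\lceil\varepsilon\Phi/(2\gamma^2)\rceil\le T^2.$$

Let $z_0$ be the center of the ball of radius $\rho$ in $K$, and put $\lambda=\varepsilon/(2D)$. Apply the map $y\mapsto(1-\lambda)y+\lambda z_0$ to the leaves. The resulting set $Z$ of $2^m$ points is a $(\gamma/2)$-tree. Every $y\in Z$ is the center of a ball of radius $\lambda\rho$ inside $K$, and satisfies
$$\langle u,y\rangle\ge h_K(u)-3\varepsilon/2.\tag{11}$$

Put $\beta=\lambda\rho/5$, $\nu=\lceil10TD/\rho\rceil\ge D/\beta$ and $k=\lceil144\varepsilon^2/\gamma^2\rceil$. The adversary maintains a set $P\subseteq Z$ of feasible points using two operations.

- *Flattening along a unit vector.* Keep the points of $P$ in the most populated slab of width $\beta$ normal to that vector. At least $|P|/\nu$ points remain.
- *Splitting.* If $|P|\ge2$, then $P$ has two subsets, each of size at least $|P|/(2m)$, whose hulls are at distance at least $\gamma/2$. To find them, descend the tree, always entering a child that holds at least as many points of $P$ as its sibling. The $m$ abandoned children hold $|P|-1$ points in total. One of them holds at least $|P|/(2m)$ points, and so does its sibling.

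Initially, $P$ is $Z$ flattened along $u$.

**One round.** The learner plays $x$. Split $k$ times, each time keeping the subset given by (3). Afterwards $\mathrm{dist}(x,\mathrm{conv}P)^2\ge k\gamma^2/16\ge9\varepsilon^2$. So some unit vector $u'$ satisfies $\langle u',x-y\rangle\ge3\varepsilon$ for all $y\in P$. Flatten along $u'$ and fix $y_0\in P$. Every $w\in P-y_0$ now satisfies $|\langle w,u\rangle|\le\beta$ and $|\langle w,u'\rangle|\le\beta$.

There is an orthogonal map $U$ with $Uu'=u$ that moves each such $w$ by at most $5\beta$:

- If $\langle u,u'\rangle\le0$, reflect in $(u'-u)^\perp$. This moves $w$ by at most $4\beta/\sqrt2<3\beta$.
- Otherwise, reflect in $(u'+u)^\perp$ and then in $u^\perp$. Separately, these isometries move $w$ by at most $3\beta$ and $2\beta$, so their composition moves it by at most $5\beta$.

Let $\varphi(y)=y_0+U(y-y_0)$, and reveal $K_t=\varphi^{-1}(K)$. For $y\in P$ we have $\|\varphi(y)-y\|\le\lambda\rho$, so $P\subseteq K_t$. On the other hand, (11) gives
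$$\langle u,\varphi(x)\rangle=\langle u,y_0\rangle+\langle u',x-y_0\rangle\ge h_K(u)+\varepsilon.$$
The violation in this round is therefore at least $G\varepsilon$.

**Number of rounds.** Initially $|P|\ge2^m/\nu$, and each round divides $|P|$ by at most $(2m)^k\nu$. Thus the construction can continue for
$$\ell=\Big\lfloor\frac m{k\log_2(2m\nu)}\Big\rfloor-1$$
rounds, if this number is positive. In any remaining rounds, reveal $K$ itself. The final set $P$ is nonempty and feasible, and the CCV is at least $G\varepsilon\min\{T,\ell\}$. Finally, $\varepsilon T\ge\Phi/2$, and $k\le145\varepsilon^2/\gamma^2$ gives
$$\varepsilon\ell\ge\frac\Phi{290\log_2(2m\nu)}-2D.$$
Since $\log_2(2m\nu)=O(\ln(TD/\rho))$, the theorem follows. ∎

## 15 Proofs of Theorems 14 and 15

Both lower bounds rest on the fact that a learner with small regret must follow any martingale.

**Lemma 19.** Suppose an algorithm has regret at most $R$ and CCV at most $V$ on $\mathcal C$ at horizon $T$. For $n<T$ and $\delta>0$, every $\mathcal C$-martingale of size at most $n$ satisfies
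$$\Pr(Q>V+2nG\delta)\le\frac{R/(G\delta)+D^2/\delta^2}{T-n}.$$

*Proof.* The adversary simulates the martingale, keeping an index $i$ that starts at $0$. After seeing $x_t$, it acts as follows.

- If $i=N$, it uses zero cost and a null constraint.
- If $i<N$ and $\|x_t-M_i\|>\delta$, it uses a null constraint and the cost $f_t(x)=G\langle x_t-M_i,x\rangle/\|x_t-M_i\|$. Call this round *far*.
- Otherwise, it advances to the first $j>i$ such that $g_j$ is non-null, or $\|M_j-M_i\|>\delta$, or $j=N$. It uses zero cost and the constraint $g_j$. Call this round *long* if $\|M_j-M_i\|>\delta$.

The revealed sequence lies in $\mathcal C$, and $M_N$ is feasible for it. The index at the start of each round is a stopping time, and $x_t$ is determined at that time.

In a far round, the conditional expected regret against $M_N$ is $G\|x_t-M_i\|>G\delta$. So the expected number of far rounds is at most $R/(G\delta)$. By orthogonality of martingale increments, the expected number of long rounds is at most $D^2/\delta^2$.

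If the simulation is unfinished after $T$ rounds, then at least $T-n$ rounds were far or long. Markov's inequality bounds the probability of this event as claimed. If the simulation finishes, each non-null $g_j$ was revealed against an action within $2\delta$ of $M_{j-1}$. In that case $Q\le V+2nG\delta$. ∎

**Proof of Theorem 14.** The upper bound is Theorem 9 with a single class. For the lower bound, put $r=R/(GD)\ge\sqrt T$ and $\delta=D/(2n)$. From $n^2\le T/(8r)$ we get $n\le r$ and $n\le T/4$. Lemma 19 gives
$$\Pr(Q>V+GD)\le\frac{2nr+4n^2}{T-n}\le\frac{8nr}T\le\frac1n.$$
Hence $\mathcal V_n(\mathcal C,1/n)\le V+GD$. ∎

**Proof of Theorem 15.** Algorithm 1 plays in $S_{t-1}$, so $\mathrm{CCV}_T^*(\mathcal C,R_T)\le\Lambda(\mathcal C)$.

Conversely, fix $(g_1,\dots,g_n)\in\mathcal C$, points $z_i\in S_{i-1}$, and $\alpha\in(0,1)$. Choose $y_n\in S_n$ and define $y_{i-1}=(1-\alpha)z_i+\alpha y_i\in S_{i-1}$. Start a martingale at $y_0$. From $y_{i-1}$, with probability $\alpha$, it moves to $y_i$ and reveals $g_i$. Otherwise it moves to $z_i$ and stays there, revealing only null constraints.

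This is a $\mathcal C$-martingale of size at most $n$. With probability at least $\alpha^n$, its violation is at least $\sum_ig_i(z_i)^+-n\alpha GD$. For fixed $\delta$ and large $T$, the bound in Lemma 19 is smaller than $\alpha^n$. Hence
$$\liminf_{T\to\infty}\mathrm{CCV}^*_T(\mathcal C,R_T)\ge\sum_ig_i(z_i)^+-n\alpha GD-2nG\delta.$$
Let $\alpha,\delta\to0$, and take the supremum over sequences and points. ∎

## 16 Proof of Corollary 16

By Theorem 15, it suffices to decide when $\Lambda(\mathcal C)$ is finite. Choose the origin so that $K$ contains the ball of radius $\rho>0$ around it.

**Polytopes.** Let $K=\{x:\langle u_j,x\rangle\le b_j,\ j\le m\}$ with unit normals, so that $b_j\ge\rho$. Scaling $x$ toward the origin shows that
$$\mathrm{dist}(x,K)\le(D/\rho)\max_j(\langle u_j,x\rangle-b_j)^+.$$
If $x\in S_{t-1}$ and $S_t\subseteq K+a$, then $\langle u_j,x-a\rangle-b_j\le h_{S_{t-1}}(u_j)-h_{S_t}(u_j)$. These differences are nonnegative and telescope for each $j$. Hence $\Lambda(\mathcal C)\le GmD^2/\rho$.

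**Other bodies.** A convex body is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [14, Theorem 18.8]. If $K$ is not a polytope, then for every $m$ there are such points $p_1,\dots,p_m$ with distinct hyperplanes. Each open chord $(p_i,p_j)$ lies in the interior of $K$, because a supporting hyperplane at a point of the chord would support $K$ at both ends.

Let $\beta=1/(4\ell)$ for a large integer $\ell$. For $s=\frac14+\beta,\frac14+2\beta,\dots,\frac12$ in turn, reveal $K-sp_1,\dots,K-sp_m$. The sets at level $s$ contain $(1-s)K$, so the sequence is feasible.

Consider $z=(1-s+\beta)p_i\in(1-s+\beta)K$. It lies in $\mathcal X$ and in all sets of earlier levels. For $j\ne i$,
$$z+sp_j=(1-s)p_i+sp_j+\beta p_i\in K$$
once $\beta$ is small, uniformly over $s\in[\frac14,\frac12]$. So $z$ is feasible just before $K-sp_i$ is revealed. Its distance from that set is $\mathrm{dist}((1+\beta)p_i,K)\ge\beta\rho$.

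Summing over the $m\ell$ constraints gives $\Lambda(\mathcal C)\ge Gm\rho/4$. Since $m$ is arbitrary, $\Lambda(\mathcal C)=\infty$. ∎

## 17 Proof of Theorem 18

**Upper bound.** Fix $y\in S_T$. Projection is nonexpansive, so
$$\frac{a_t}2\|x_{t+1}-y\|^2\le\frac{a_t}2\|x_t-y\|^2-\langle\nabla_t+\lambda_tu_t,x_t-y\rangle+\frac{G^2+\lambda_t^2}{a_t}.$$
By (2), $\lambda_t\langle u_t,x_t-y\rangle\ge\lambda_ts_t+\frac12(a_t-a_{t-1})\|x_t-y\|^2$. Also, $\lambda_ts_t-\lambda_t^2/a_t\ge a_{t-1}s_t^2/4$. Summing gives
$$\sum_t\langle\nabla_t,x_t-y\rangle+\frac14\sum_ta_{t-1}s_t^2\le\frac{a_0D^2}2+\frac{TG^2}{a_0}=\frac32GD\sqrt T.$$
This proves the regret bound. The first sum is at least $-GDT$, so $\sum_ta_{t-1}s_t^2\le10GDT$.

Inequality (2) implies $s_t\le r/2$. Hence
$$a_t=a_{t-1}\Big(1+\frac{s_t}{2r}\Big)\ge a_{t-1}e^{2s_t/(5r)}.$$
Let $\tau$ be the first round with $a_\tau\ge GT^2/D$, or $T+1$ if there is none. Then $\sum_{t<\tau}s_t\le\frac{15}4r\ln T$. Round $\tau$ contributes at most $D/2$. After it, $\sum_{t>\tau}s_t^2\le10D^2/T$, so $\sum_{t>\tau}s_t\le\sqrt{10}\,D$. Multiplying the total by $2G$ gives the CCV bound.

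**Lower bound.** Let $e_1,\dots,e_T$ be orthonormal. Put $c_t=1/(2t)$ and $\sigma_t^2=\sum_{t<j\le T}c_j^2\le1/(4t)$. After seeing $x_t$, choose a sign $\zeta_t$ with $\zeta_t\langle e_t,x_t\rangle\le0$. Reveal the unit ball centered at
$$\sum_{j\le t}\zeta_jc_je_j+\zeta_t\sqrt{1-\sigma_t^2}\;e_t.$$
The point $\sum_{j\le T}\zeta_jc_je_j$ lies in $\mathcal X$ and in all these balls. The distance from $x_t$ to the $t$-th ball is at least
$$c_t+\sqrt{1-\sigma_t^2}-1\ge c_t-\sigma_t^2\ge\frac1{4t}.$$
Summing over $t$ completes the proof. ∎
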